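# Phase transitions for unregularized M-estimators when the covariates have bounded fourth moments and bounded marginal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian single-index models, Koriyama and Bellec found the threshold at which an unregularized M-estimator starts to exist, and showed that its state equations become solvable at the same point. We prove corresponding results for any joint law of covariates and response that satisfies three conditions, uniformly in the dimension. Linear forms of the covariates have bounded fourth moments, $k$-dimensional marginals have densities at most $L^k$, and the population is not nearly separable. No independence of coordinates, concentration of measure, Gaussian projection property or index model is assumed. When $n/p\to\delta\in(1,\infty)$, existence has a sharp threshold, given by a min–max formula over a vector and two matrices. This covers logistic, binomial and Poisson regression. For smooth Lipschitz losses with positive curvature that are not almost surely coercive, such as the logistic loss, we give a matrix system of equations. For large $p$ and $n>p$, it is solvable exactly above the threshold, and its unique solution describes the estimator.

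## 1. Introduction

Consider i.i.d. observations $(x_i,y_i)_{i\le n}$ distributed as a pair $(x,y)$, where $x\in\mathbb R^p$ and the law may depend on $p$. For convex losses $\ell_y$, the unregularized M-estimator $\hat b$ is the point that attains

$$\inf_{b\in\mathbb R^p}\sum_{i=1}^n\ell_{y_i}(x_i^\top b),\tag{1}$$

if there is one. We work in the regime $n/p\to\delta\in(1,\infty)$.

For Gaussian covariates the theory is well developed. Following the null case of Cover (1965), Candès and Sur (2020) located the existence threshold in logistic regression. Sur and Candès (2019) described the estimator by three scalar equations. Koriyama and Bellec (2025) treated general losses and responses that depend on $x$ through an index $U=x^\top w$. In the notation of Section 2, their threshold is

$$\frac1{\delta_\infty}=\min_{t\in\mathbb R}\mathbb E\operatorname{dist}^2(tU+G,K_y).\tag{2}$$

Using an optimization problem in a Hilbert space, they also proved that the three equations are solvable exactly when $\delta>\delta_\infty$.

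Sharp results for other covariates have relied on additional structure:

- elliptical laws (Tang and Ye, 2020; El Karoui, 2018);
- Gaussian mixtures (Mignacco et al., 2020);
- independent coordinates (Han and Shen, 2023);
- approximately Gaussian projections (Montanari and Saeed, 2022; Montanari et al., 2023).

Closest to our setting, Yaakoubi et al. (2026) study regularized estimators for concentrated designs where Gaussian universality fails. Louart (2026) proves a central limit theorem for regularized estimators under a Poincaré inequality. For non-Gaussian logistic regression, Chardon, Lerasle and Mourtada (2024) give existence conditions up to constant and logarithmic factors.

This paper has two aims, both under moment and non-degeneracy conditions only:

- to determine the existence threshold;
- to find the equations that describe $\hat b$, and to show that they are solvable exactly above that threshold.

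## 2. Main Result

Each $\ell_y$ is assumed strictly convex and bounded below. It is then coercive, increasing or decreasing, and we set respectively

$$K_y=\{0\},\qquad K_y=(-\infty,0],\qquad K_y=[0,\infty).$$

**Examples.** The binomial loss $q\log(1+e^u)-yu$ is increasing for $y=0$, decreasing for $y=q$, and coercive otherwise. Logistic regression is the case $q=1$. The Poisson loss $e^u-yu$ is increasing for $y=0$ and coercive otherwise.

Call the sample *separated* if some $b\ne0$ has $x_i^\top b\in K_{y_i}$ for every $i$. Suppose that the design matrix $X$ has rank $p$. The criterion in (1) decreases strictly along such a $b$, and it is coercive if there is none. Thus $\hat b$ exists exactly when the sample is not separated.

**Assumption 2.1.** There is a constant $L\ge1$, independent of $p$, such that:

- **(H1)** $\mathbb E(x^\top b)^4\le L\|b\|^4$ for all $b$.
- **(H2)** For every $k$, the projection of $x$ on each $k$-dimensional subspace has a density bounded by $L^k$.
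- **(H3)** $\mathbb E\operatorname{dist}(x^\top b,K_y)\ge\|b\|/L$ for all $b$.

Conditions (H1) and (H2) hold for:

- all isotropic log-concave laws (Klartag and Lehec, 2025);
- independent centered coordinates with bounded fourth moments and densities (Rudelson and Vershynin, 2015);
- any vector satisfying (H1), plus independent $N(0,\eta^2I)$ noise with fixed $\eta>0$;
- arbitrary mixtures of such laws with a common $L$.

Given (H2), condition (H3) holds if $\mathbb P(1\notin K_y\mid x)$ and $\mathbb P(-1\notin K_y\mid x)$ are both bounded below on a set of probability bounded below.

Let $G\sim N(0,1)$ be independent of $(x,y)$. For $m\in\mathbb R^p$ and a matrix $S\succeq0$, put

$$Z=x^\top m+(x^\top Sx)^{1/2}G.\tag{3}$$

The threshold $\delta_\infty=\delta_\infty(p)$ is defined by

$$\frac1{\delta_\infty}=\inf_{m,\ 0\ne S\succeq0}\ \sup_{\Lambda\succ0}\ \frac{p}{\operatorname{tr}(\Lambda S)}\,\mathbb E\left[\frac{\operatorname{dist}^2(Z,K_y)}{x^\top\Lambda^{-1}x}\right].\tag{4}$$

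Like separation itself, (4) is unchanged by invertible linear maps of $x$ and by multiplying $x$ by a positive random scalar.

**Theorem 2.2.** Under Assumption 2.1, $\delta_\infty$ is bounded by a constant depending on $L$. Let $n/p\to\delta\in(1,\infty)$.

1. If $\delta>\limsup_p\delta_\infty$, there is $c>0$ such that, with probability tending to one, $\hat b$ exists and
$$\sum_{i=1}^n\operatorname{dist}(x_i^\top b,K_{y_i})\ge cn\|b\|\quad\text{for all }b.\tag{5}$$
2. If $\delta<\liminf_p\delta_\infty$, the probability that $\hat b$ exists tends to zero.

Suppose that $\ell_y(u)-\ell_y(0)\ge\operatorname{dist}(u,K_y)/L-D(y)$ with $\mathbb ED(y)$ bounded. Comparing $\hat b$ with $0$ and using (5) then gives $\|\hat b\|=O_P(1)$. For the Poisson loss one can take $D(y)=1+(y+1)\log(y+1)$.

To describe the estimator we need more of the loss.

**Assumption 2.3.** Each $\ell_y$ is nonnegative and $C^3$. The quantities $\ell_y(0)$, $|\ell_y'|$, $|\ell_y''|$ and $|\ell_y'''|$ are at most $L$, and

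$$\ell_y''(u)\ge e^{-L|u|}/L,\qquad \ell_y(u)\ge\operatorname{dist}(u,K_y)/L-L.$$

This includes the logistic and binomial losses, but not the Poisson loss. Given $(m,S)$ and a matrix $\Gamma\succ0$, set

$$\gamma=x^\top\Gamma x,\qquad v=\operatorname{prox}[\gamma\ell_y](Z),\qquad r=\ell_y'(v),\qquad \dot r=\frac{\partial r}{\partial Z}=\frac{\ell_y''(v)}{1+\gamma\ell_y''(v)},$$

so that $v=Z-\gamma r$. For $\lambda\ge0$, consider the following system in $(m,S,\Gamma)$:

$$\lambda m+\mathbb E[rx]=0,\qquad \Gamma^{-1}=n\big(\lambda I+\mathbb E[\dot r\,xx^\top]\big),\qquad S=n\,\Gamma\,\mathbb E[r^2xx^\top]\,\Gamma.\tag{6}$$

**Theorem 2.4.** Let Assumptions 2.1 and 2.3 hold, with $\mathbb P(K_y\neq\{0\})>0$. Let $p\ge p_0(L)$, $n>p$ and $\lambda=0$.

- If $n/p\le\delta_\infty$, then (6) has no solution.
- If $n/p>\delta_\infty$, then (6) has exactly one solution.

We say that a solution *describes* an estimator $b$ if the four quantities

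$$\begin{gathered}a^\top(b-m),\qquad \|b-m\|^2-\operatorname{tr}S,\\ \mathbb E_{x,y}f(x,y,x^\top b)-\mathbb Ef(x,y,Z),\qquad \frac1n\sum_if(x_i,y_i,x_i^\top b)-\mathbb Ef(x,y,v)\end{gathered}\tag{7}$$

tend to zero in probability. Here $a$ is any deterministic unit vector, and $f$ is any function bounded by $1$ and $1$-Lipschitz in its last argument. Both may depend on $p$. The expectation $\mathbb E_{x,y}$ is over a new observation.

**Theorem 2.5.** Under the assumptions of Theorem 2.4, let $n/p\to\delta\in(1,\infty)$ with $\delta>\limsup_p\delta_\infty$. Then the solution of (6) with $\lambda=0$ describes $\hat b$.

A prediction therefore behaves like $x^\top m$, which need not be Gaussian, plus Gaussian noise whose variance depends on $x$. The matrices drop out of the threshold when quadratic forms concentrate.

**Corollary 2.6.** Suppose that Assumption 2.1 holds, $\mathbb Exx^\top=I$, and $\sup_{\|A\|\le1}\operatorname{Var}(x^\top Ax)=o(p^2)$. Then

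$$\frac1{\delta_\infty}=\min_{m\in\mathbb R^p}\mathbb E\operatorname{dist}^2(x^\top m+G,K_y)+o(1).\tag{8}$$

The variance condition holds for every isotropic log-concave law, whose Poincaré constant is $O(\log p)$ (Klartag, 2023). In a single-index model with $\mathbb E[x\mid U]=Uw$, Jensen's inequality reduces (8) to (2).

Condition (H2) excludes discrete covariates and a constant column. Theorem 3.5 below, for ridge estimators, does not need it.

## 3. Infinite Dimensional Optimization Problem

Throughout, $c$ and $C$ are positive constants independent of $p$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Negative powers of singular matrices are taken on their range.

Let $\xi$ be a square-integrable $\mathbb R^p$-valued function of $(x,y,G)$. For a triple $\theta=(m,S,\xi)$, write

$$v=Z+x^\top\xi,\qquad\|\theta\|^2=\|m\|^2+\operatorname{tr}S.$$

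Our problem is

$$\min_\theta\ J_\lambda(\theta):=\mathbb E\ell_y(v)+\frac\lambda2\|\theta\|^2\quad\text{subject to}\quad n\,\mathbb E[\xi\xi^\top]\preceq S.\tag{9}$$

One should think of $m$ and $S$ as the mean and covariance of the estimator, and of $\xi$ as its change when $(x,y)$ joins the sample. For feasible $\theta$ and $n\ge p/2$, the Cauchy–Schwarz inequality gives

$$\mathbb E|Z-x^\top m|+\mathbb E|x^\top\xi|\le C\sqrt{\operatorname{tr}S},\qquad\mathbb E|Z|+\mathbb E|v|\le C\|\theta\|.\tag{10}$$

Studying state equations through such a problem goes back to Montanari et al. (2019). Asgari, Montanari and Saeed (2025) give a Gaussian multi-index version. From Koriyama and Bellec (2025) we take the idea that the threshold marks the appearance of a direction of recession. Accordingly, call a feasible $\theta$ an *escape direction* if $\|\theta\|=1$ and $v\in K_y$ almost surely.

The next three lemmas hold under Assumption 2.1.

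**Lemma 3.1 (Threshold).** An escape direction exists if and only if $n\le p\delta_\infty$.

**Lemma 3.2 (Coercivity).** If $n\ge p\ge p_0(L)$ and $n\ge(1+\varepsilon)p\delta_\infty$, then every feasible $\theta$ satisfies $\mathbb E\operatorname{dist}(v,K_y)\ge c(\varepsilon,L)\|\theta\|$.

**Lemma 3.3 (Non-degeneracy).** If $n\ge(1+\varepsilon)p$, then every feasible $\theta$ satisfies $\mathbb P(|v|\ge c\|\theta\|)\ge c$, with $c=c(\varepsilon,L)$.

Because of the square root in (3), convexity of the loss does not directly compare two triples. We compare them by coupling their Gaussian variables. A *coupling* of $\theta$ and $\theta'$ is a matrix $Q$ with

$$\begin{pmatrix}S&Q\\Q^\top&S'\end{pmatrix}\succeq0.$$

Given $(x,y)$, we take $(G,G')$ bivariate normal with correlation $x^\top Qx/(x^\top Sx\cdot x^\top S'x)^{1/2}$, where $0/0=0$. Write $\langle\theta,\theta'\rangle=m^\top m'+\operatorname{tr}Q$.

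The coupling is *consistent* if $Q=n\mathbb E[\xi\xi'^\top]$. For feasible triples, the difference

$$\theta-\theta':=(m-m',\ S+S'-Q-Q^\top,\ \xi-\xi')$$

is then feasible, with associated variables $Z-Z'$ and $v-v'$. Its last component depends on one more Gaussian variable. The proofs of (10) and Lemma 3.3 allow this.

**Lemma 3.4 (Optimality).** Assume (H1) and Assumption 2.3.

1. Any two feasible triples have a consistent coupling.
2. Let $(m,S,\Gamma)$ solve (6) and put $\theta=(m,S,-r\Gamma x)$. For every feasible $\theta'$, under a consistent coupling,
$$\mathbb E[rv']=-\lambda\langle\theta,\theta'\rangle,\tag{11}$$
$$J_\lambda(\theta')-J_\lambda(\theta)=\mathbb E\big[\ell_y(v')-\ell_y(v)-r(v'-v)\big]+\frac\lambda2\|\theta-\theta'\|^2.\tag{12}$$
In particular, $\theta$ solves (9).
3. For $\lambda>0$, the system (6) has a solution.

We write $\theta_\lambda$ for the triple of any such solution. The link with the data is the next theorem.

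**Theorem 3.5.** Assume only (H1) and Assumption 2.3. Fix $\lambda>0$ and let $n/p\to\delta\in(1,\infty)$. Then any solution of (6) describes

$$b_\lambda=\arg\min_b\ \frac1n\sum_i\ell_{y_i}(x_i^\top b)+\frac\lambda2\|b\|^2.$$

The proof uses the leave-one-out method of El Karoui et al. (2013) and El Karoui (2018). That method usually needs $x^\top Ax$ to concentrate as a function of $x$, which can fail here. We show instead that (H1) allows a random matrix $A$ in such a form to be replaced by its mean (Lemma C.1). A martingale central limit theorem then produces the variable $G$.

Theorem 2.2 follows by taking $\lambda$ small. Above the threshold, $b_\lambda$ stays bounded and its scores certify (5). Below it, $b_\lambda$ diverges and nearly separates a slightly larger sample. Discarding the extra observations then yields exact separation.

## Appendix A. Derivation of the threshold

In this appendix $d=\operatorname{dist}(Z,K_y)$, and $n$ may be any positive real number.

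### Proof of Lemma 3.1

Fix $(m,S)$. We claim that there is a feasible $\xi$ with $v\in K_y$ almost surely if and only if

$$n\,\mathbb E\left[\frac{d^2}{x^\top\Lambda^{-1}x}\right]\le\operatorname{tr}(\Lambda S)\quad\text{for all }\Lambda\succ0.\tag{13}$$

Pointwise, the minimum of $\xi^\top\Lambda\xi$ subject to $Z+x^\top\xi\in K_y$ is $d^2/(x^\top\Lambda^{-1}x)$. This proves necessity.

For sufficiency, let $\mathcal S$ be the set of symmetric matrices that dominate $n\mathbb E\xi\xi^\top$ for some $\xi$ with $Z+x^\top\xi\in K_y$. It is nonempty by (13). It is convex and upward closed, and it is closed by weak compactness in $L^2$.

If $S\notin\mathcal S$, separation gives $\Lambda\succeq0$ with $\operatorname{tr}(\Lambda S)<\inf_{S'\in\mathcal S}\operatorname{tr}(\Lambda S')$. The inequality persists after adding a small multiple of $I$ to $\Lambda$. The infimum is then the left side of (13), a contradiction.

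Now normalize $\|m\|^2+\operatorname{tr}S=1$. By (H3), condition (13) forces $S\ne0$. By Fatou's lemma, (13) is a closed condition on $(n,m,S)$. Compactness and (4) show that it can be met exactly when $n\le p\delta_\infty$. ∎

### Proof of Lemma 3.2

Let $\|\theta\|=1$, $n\ge p/2$ and $\eta=\mathbb E\operatorname{dist}(v,K_y)$. Jointly with $(x,y)$, the variable $Z$ has the law of $x^\top(m+S^{1/2}g)$, where $g$ is an independent standard Gaussian vector. Conditions (H1) and (H3) give $\mathbb Ed^4\le C$ and $\mathbb Ed\ge2c_0$, with constants depending only on $L$.

We may assume $\eta\le c_0$. Since $\xi$ lies in the range of $S$,

$$c_0\le\mathbb E|x^\top\xi|\le\big(\mathbb Ex^\top S^{1/2}x\big)^{1/2}\big(\mathbb E\xi^\top S^{-1/2}\xi\big)^{1/2}\le\frac{C\operatorname{tr}S^{1/2}}{\sqrt n}.$$

Together with $\operatorname{tr}S\le1$, this shows that

$$n\le Cp,\quad\text{and at least $cp$ eigenvalues of $S$ exceed $c/p$.}\tag{14}$$

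Applied to an escape direction, (14) proves the bound $\delta_\infty\le C$ in Theorem 2.2.

Fix $\Lambda\succ0$ and compress it to the eigenspace in (14). The compression has trace at most $Cp\operatorname{tr}(\Lambda S)$. Hence there is a subspace $F$ of dimension at least $cp/2$ on which $a^\top\Lambda a\le C\operatorname{tr}(\Lambda S)\|a\|^2$. It follows that

$$x^\top\Lambda^{-1}x=\sup_a\frac{(a^\top x)^2}{a^\top\Lambda a}\ge\frac{\|\Pi_Fx\|^2}{C\operatorname{tr}(\Lambda S)}.$$

By (H2), $\mathbb P(\|\Pi_Fx\|\le t\sqrt p)\le(Ct)^{\dim F}$. For $p\ge p_0(L)$ we obtain

$$\mathbb E\left[\left(\frac p{\operatorname{tr}(\Lambda S)\,x^\top\Lambda^{-1}x}\right)^3\right]\le C.\tag{15}$$

Let $e=(d-|x^\top\xi|)_+$. Then $\mathbb Ee\le\eta$ and $\mathbb Ee^4\le C$, so $\mathbb Ee^3\le C\eta^{1/3}$. We also have $d\le|x^\top\xi|+e$ and $(x^\top\xi)^2\le(x^\top\Lambda^{-1}x)(\xi^\top\Lambda\xi)$. The Minkowski and Hölder inequalities and (15) give

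$$n\,\mathbb E\left[\frac{d^2}{x^\top\Lambda^{-1}x}\right]\le(1+C\eta^{1/9})^2\operatorname{tr}(\Lambda S).$$

This holds for every $\Lambda$, so $n\le(1+C\eta^{1/9})^2p\delta_\infty$. Therefore $\eta\ge c(\varepsilon,L)$. ∎

### Proof of Corollary 2.6

Let $\kappa\le1$ be the minimum in (8). By Jensen's inequality and (H3), it is attained at some $m$ with $\|m\|\le L$.

For the upper bound, use this $m$ and $S=I/p$. Normalize $\operatorname{tr}\Lambda=p$ and fix $\varepsilon>0$. The matrix $(\Lambda+\varepsilon I)^{-1}$ has bounded norm and trace at least $p/(1+\varepsilon)$. Uniformly in $\Lambda$,

$$\frac p{x^\top\Lambda^{-1}x}\le\frac p{x^\top(\Lambda+\varepsilon I)^{-1}x}\le1+\varepsilon+o_P(1).$$

Also $x^\top Sx\to1$ in $L^2$. The bounds (15) and $\mathbb Ed^4\le C$ give uniform integrability, so $1/\delta_\infty\le(1+\varepsilon)\kappa+o(1)$.

For the lower bound, take an escape direction at $n=p\delta_\infty$, which exceeds $p/2$ for large $p$. Let $\Pi$ project on the eigenvectors of $S$ with eigenvalue above $1/(\varepsilon^2p)$. Its rank is at most $\varepsilon^2p$. Put $S_1=S(I-\Pi)$ and $s^2=\operatorname{tr}S_1$. By (14), $s\ge c$ when $\varepsilon$ is small.

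Represent $Z$ as $x^\top(m+(S\Pi)^{1/2}g)+(x^\top S_1x)^{1/2}G$. Since $x^\top S_1x-s^2\to0$ in $L^2$, conditioning on $g$ gives $\mathbb Ed^2\ge s^2\kappa-o(1)$. The choice $\Lambda=I-\Pi+\varepsilon\Pi$ satisfies $\operatorname{tr}(\Lambda S)\le s^2+\varepsilon$ and $x^\top\Lambda^{-1}x/p\le1+\varepsilon+o_P(1)$. So (13) gives

$$\frac1{\delta_\infty}\ge\frac{s^2\kappa}{(1+\varepsilon)(s^2+\varepsilon)}-o(1).$$

Let $\varepsilon\downarrow0$. ∎

## Appendix B. Optimality, non-degeneracy and uniqueness

### Proof of Lemma 3.3

Let $\|\theta\|=1$. If $\operatorname{tr}S$ is below a small constant, the claim follows from (10), $\|m\|\ge1/2$ and (H2) with $k=1$.

Otherwise put $\sigma=(x^\top Sx)^{1/2}$, which is positive almost surely. We have $|x^\top\xi|\le\sigma\|S^{-1/2}\xi\|$ and $\mathbb E\|S^{-1/2}\xi\|^2\le p/n$. For the event $A=\{|v|\le t\sigma\}$, this gives

$$\mathbb E\big[(Z/\sigma)^2\mathbf 1_A\big]\le\big(t+\sqrt{p/n}\big)^2.$$

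The variable $|Z/\sigma|$ stochastically dominates $|G|$. The left side is therefore at least $\mathbb E\min(G^2,M^2)-M^2\mathbb P(A^c)$. Taking $M$ large and $t$ small gives $\mathbb P(A^c)\ge c$.

Finally, $\sigma^2/\operatorname{tr}S$ is a convex combination of variables $(x^\top e_j)^2$ with $\|e_j\|=1$. If it is at most $a^2$, terms carrying half of the weight are at most $2a^2$. By Markov's inequality and (H2), this has probability at most $Ca$. Choose $a$ small. ∎

### Proof of Lemma 3.4

*Part 1.* The couplings form a compact convex set. By feasibility, the map $Q\mapsto n\mathbb E[\xi\xi'^\top]$ sends this set into itself. It is continuous, by Hermite expansion given $(x,y)$ and dominated convergence. Brouwer's theorem gives a fixed point.

*Part 2.* Take any two coupled triples, and any bounded function $r$ of $(x,y,Z)$ that is uniformly Lipschitz in $Z$. Put $\Lambda=\lambda I+\mathbb E[\dot r\,xx^\top]$. Gaussian integration by parts gives $\mathbb E[r(Z'-x^\top m')]=\mathbb E[\dot r\,x^\top Qx]$. Hence

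$$\begin{aligned}\mathbb E[rv']+\lambda\langle\theta,\theta'\rangle={}&m'^\top\big(\lambda m+\mathbb E[rx]\big)+\mathbb E\big[\xi'^\top(rx+n\Lambda\xi)\big]\\&+\operatorname{tr}\big(\Lambda(Q-n\mathbb E\xi\xi'^\top)\big).\end{aligned}\tag{16}$$

For a solution of (6) and a consistent coupling, all three terms vanish. This is (11). Taking $\theta'=\theta$ and $Q=S$ gives $\mathbb E[rv]=-\lambda\|\theta\|^2$, and (12) follows.

*Part 3.* Consider the continuous map

$$(m,S,\Gamma)\mapsto\Big(-\lambda^{-1}\mathbb E[rx],\ \ n\Gamma\,\mathbb E[r^2xx^\top]\,\Gamma,\ \ n^{-1}\big(\lambda I+\mathbb E[\dot r\,xx^\top]\big)^{-1}\Big).$$

It preserves the set defined by $\|m\|\le C/\lambda$, $0\preceq S\preceq CI/(\lambda^2n)$ and $0\preceq\Gamma\preceq I/(\lambda n)$. Brouwer's theorem applies again. ∎

### Proof of Theorem 2.4

*Nonexistence.* Let $n\le p\delta_\infty$ and let $\theta'$ be an escape direction. If (6) had a solution, (11) would give $\mathbb E[rv']=0$. But $rv'<0$ whenever $v'\ne0$, by the definition of $K_y$. So $v'=0$ almost surely, contradicting Lemma 3.3.

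*Existence.* Let $n>p\delta_\infty$. Since $J_\lambda(\theta_\lambda)\le J_\lambda(0)\le L$, Lemma 3.2 bounds $\|\theta_\lambda\|$ uniformly in $\lambda>0$. Multiplying the second equation of (6) by $\Gamma$ and taking traces gives $\mathbb E[\gamma\dot r]\le p/n<1$.

Suppose that $\|\Gamma_\lambda\|\to\infty$ along a sequence $\lambda\downarrow0$. Then $\gamma\to\infty$ in probability by (H2). Meanwhile $\ell_y''(v)$ stays bounded below in probability by (10). Thus $\gamma\dot r\to1$ in probability, a contradiction.

The solutions are therefore bounded, and (6) gives $\Gamma_\lambda\succeq cI/n$ for $\lambda\le1$. By dominated convergence, any limit point solves (6) with $\lambda=0$.

*Uniqueness.* Two solutions both minimize $J_0$. By (12) and strict convexity, $v=v'$ under a consistent coupling. Lemma 3.3 gives $\|\theta-\theta'\|=0$, so $m=m'$ and $Z=Z'$. Hence $x^\top(S-S')x=0$ and $r\,x^\top(\Gamma-\Gamma')x=0$ almost surely.

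Now $r\ne0$ whenever $K_y\ne\{0\}$, and a nonzero quadratic form vanishes only on a Lebesgue-null set. Thus $S=S'$ and $\Gamma=\Gamma'$. ∎

## Appendix C. The ridge estimator: proof of Theorem 3.5

Here constants may depend on $\lambda$ and $\delta$, and $\tilde O$ hides powers of $\log p$. We use Lemma D.1(a), whose proof needs only (H1) and does not depend on this appendix.

### C.1. Truncation

Replace by zero each $x_i$ with $\|x_i\|^2>p\log p$, and let $b^0$ be the new minimizer. When row $i$ is replaced, $b^0$ equals the minimizer computed without that row. All these minimizers have norm at most $C$. Strong convexity and $\ell_y\ge0$ give

$$\frac\lambda2\mathbb E\|b^0-b_\lambda\|^2\le\sup_{\|b\|\le C}\mathbb E\big[\ell_y(x^\top b)\mathbf 1\{\|x\|^2>p\log p\}\big]\to0.$$

By Lemma D.1(a), the statistics in (7) change by $o_P(1)$. Until the end of C.4 we use the truncated law, which still satisfies (H1).

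Call a sample *good* if $\|X\|^2\le n\log^3p$. By the matrix Chernoff inequality (Tropp, 2012), the probability of a bad sample is smaller than any power of $1/p$. Such samples contribute negligibly to every expectation below.

### C.2. Stability and quadratic forms

For any sample, let $b$ be the ridge minimizer, $H$ the Hessian at $b$, and $R=H^{-1}\preceq I/\lambda$. Deleting an observation means replacing its row by zero.

Call a function of the sample, with values in a Euclidean space, *stable* if it has two properties. Its norm is $\tilde O(1)$, and it changes by $\tilde O(\sqrt{k/n})$ between any two good samples that differ in $k$ rows.

Both $b$ and $R/\sqrt n$ are stable, the latter in Frobenius norm. Indeed, changing $k$ rows changes the gradient by $\tilde O(\sqrt{k/n})$, and strong convexity bounds $\|b-b'\|$ by the same order. The changed rows contribute $\tilde O(\sqrt k)$ to $\|H-H'\|_F$. The other rows contribute at most $Cn^{-1}\|X\|^2\|X(b-b')\|=\tilde O(\sqrt k)$. Finally, $\|R-R'\|_F\le\lambda^{-2}\|H-H'\|_F$.

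**Lemma C.1.** A real stable function has variance $\tilde O(n^{-1/2})$. If $\sqrt p\,A$ is a stable $p\times p$ matrix and $x$ is independent of the sample, then

$$\mathbb E\big(x^\top(A-\mathbb EA)x\big)^2=\tilde O(n^{-1/4}).$$

*Proof.* The good samples on which the function is at most its median have probability at least $1/3$. The same holds for those on which it is at least its median. By the bounded differences inequality, a sample lies within Hamming distance $\sqrt n\log n$ of both sets, except with negligible probability. This proves the first claim.

For the second, regard $T=\mathbb E[xx^\top\otimes xx^\top]$ and $\Sigma=\operatorname{Cov}(A)$ as operators on matrices. For an independent copy $x'$, two applications of (H1) give

$$\|T\|_F^2=\mathbb E(x^\top x')^4\le L\,\mathbb E\|x\|^4\le L^2p^2.$$

We have $\operatorname{tr}\Sigma=\tilde O(1/p)$, and the first claim gives $\|\Sigma\|=\tilde O(n^{-1/2}/p)$. The expectation in the lemma equals

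$$\operatorname{tr}(T\Sigma)\le\|T\|_F\big(\|\Sigma\|\operatorname{tr}\Sigma\big)^{1/2}=\tilde O(n^{-1/4}).\qquad\blacksquare$$

### C.3. Adding one observation, and the Gaussian limit

Write $r(u,\gamma)=\ell_y'(\operatorname{prox}[\gamma\ell_y](u))$ and $\dot r=\partial_ur$. Both functions are bounded and Lipschitz in $(u,\gamma)$.

Add an independent observation $z=(x,y)$ to a sample with minimizer $b$ and inverse Hessian $R$. The new minimizer is

$$b+\zeta(z)+e,\qquad\zeta(z)=-\frac1n\,r\Big(x^\top b,\frac{x^\top Rx}n\Big)Rx,\qquad\mathbb E\|e\|^2=\tilde O(n^{-2}).\tag{17}$$

To see this, evaluate the new gradient at $b+\zeta$. The term from $z$ cancels $H\zeta$, leaving only the Taylor remainders of the old rows. Therefore

$$\|e\|^2\le Cn^{-2}\|X\|^2\sum_k(x_k^\top\zeta)^4.$$

For any fixed $a$, (H1) gives

$$\mathbb E_z(a^\top\zeta)^4\le C\|a\|^4/n^4,\tag{18}$$

and (17) follows. For two samples, the Lipschitz property of $r$ and the truncation give

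$$n\,\mathbb E_z\|\zeta-\zeta'\|^2=\tilde O\big(\|b-b'\|^2+\|R-R'\|_F^2/n\big).\tag{19}$$

From now on $(b,R)$ refers to the first $n-1$ observations, and $z$ is the last one. Set

$$m=\mathbb Eb,\qquad\Gamma=\mathbb ER/n,\qquad\gamma=x^\top\Gamma x.$$

For $j<n$, let $\zeta_j$ be the function in (17) for these $n-1$ observations with the $j$th deleted. Define

$$\bar\zeta_j(\cdot)=\mathbb E[\zeta_j(\cdot)\mid z_1,\dots,z_{j-1}],\qquad M_j=\bar\zeta_j(z_j)-\mathbb E_z\bar\zeta_j(z),\qquad W_j=\operatorname{Cov}_z\bar\zeta_j(z).$$

By (17), $M_j$ differs from the $j$th Doob increment of $b$ by a martingale difference with mean squared norm $\tilde O(n^{-2})$. Hence

$$\mathbb E\Big\|b-m-\sum_jM_j\Big\|^2=\tilde O(n^{-1}).\tag{20}$$

By (18), $\|W_j\|\le C/n^2$. Put $S=\sum_j\mathbb EW_j$, so that $\|S\|\le C/n$.

The matrices $\sqrt p\,nW_j$ are stable, uniformly in $j$. Their Frobenius norms are bounded. The inequality $\|\mathbb Eac^\top\|_F^2\le\|\mathbb Eaa^\top\|\,\mathbb E\|c\|^2$ gives

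$$\|W_j-W_j'\|_F\le\frac Cn\big(\mathbb E_z\|\bar\zeta_j-\bar\zeta_j'\|^2\big)^{1/2}.$$

Stability now follows from Jensen's inequality and (19), using the same observations after $j$ in both samples.

Let $B$ be any deterministic sequence of matrices of bounded norm. Given $z$, the martingale $\sum_jx^\top BM_j$ has predictable variation $\sum_jx^\top BW_jB^\top x$. By Lemma C.1, this equals $x^\top BSB^\top x+o_{L^2}(1)$. By (18), $\sum_j\mathbb E(x^\top BM_j)^4\le C/n$.

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If the predictable variation tends in probability to a constant $s^2$ and the summed fourth moments vanish, the martingale tends in law to $N(0,s^2)$. By a subsequence argument, this is uniform over bounded $s$.

Apply it given $z$ to linear combinations of $I$ and $B$, and use (20). The conditional law of

$$\big(x^\top(b-m),\ x^\top B(b-m)\big)$$

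is then within $o_P(1)$, in bounded Lipschitz distance, of the law obtained by replacing $b-m$ with an $N(0,S)$ vector. Both coordinates are bounded in $L^2$.

Consequently, let $f(z,u)$ be uniformly bounded and Lipschitz in $u$, and let $\omega(z)$ be bounded in $L^2$. Then

$$\mathbb E[\omega f(z,x^\top b)]=\mathbb E[\omega f(z,Z)]+o(1),\tag{21}$$

$$\mathbb E[f(z,x^\top b)\,x^\top B(b-m)]=\mathbb E[\partial_uf(z,Z)\,x^\top BSx]+o(1).\tag{22}$$

The second formula uses Gaussian integration by parts. Lemma C.1 also gives

$$x^\top BRx/n=x^\top B\Gamma x+o_{L^2}(1).\tag{23}$$

Since the sequences were arbitrary, these estimates are uniform over $\|B\|\le1$.

### C.4. The three equations

Define $v,r,\dot r$ from this $(m,S,\Gamma)$ as in Section 2. Put

$$\Lambda=\lambda I+\mathbb E[\dot r\,xx^\top],\qquad\Omega=\mathbb E[r^2xx^\top].$$

Both matrices have bounded norm. We prove that

$$\|\lambda m+\mathbb E[rx]\|\to0,\qquad\|n\Gamma\Lambda-I\|_*=o(p),\qquad\|S-n\Gamma\Omega\Gamma\|_*\to0.\tag{24}$$

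By (17) and (23),

$$x^\top b_\lambda=\operatorname{prox}[\gamma\ell_y](x^\top b)+o_{L^2}(1).\tag{25}$$

*First equation.* Stationarity and exchangeability give $\lambda\mathbb Eb_\lambda+\mathbb E[\ell_y'(x^\top b_\lambda)x]=0$. Take the inner product with an arbitrary unit vector, and use (17), (25) and (21).

*Second equation.* Let $\hat R$ be the inverse Hessian of the full sample, and put $h=\ell_y''(x^\top b_\lambda)$. Multiplying $\hat R$ by that Hessian and using exchangeability gives

$$\lambda\,\mathbb E\operatorname{tr}(B\hat R)+\mathbb E[h\,x^\top B\hat Rx]=\operatorname{tr}B.\tag{26}$$

Write $R_0=(\hat R^{-1}-hxx^\top/n)^{-1}$, so that $\hat Rx=R_0x/(1+hx^\top R_0x/n)$. By (17) and (18),

$$\mathbb E\|R_0-R\|\le C\,\mathbb E\Big[n^{-1}\|X\|^2\max_{k<n}|x_k^\top(b_\lambda-b)|\Big]=\tilde O(n^{-1/4}).$$

Divide (26) by $n$, and apply this estimate, (23), (25) and (21). We obtain $\operatorname{tr}(B(\Gamma\Lambda-I/n))=o(1)$. The supremum over $\|B\|\le1$ gives the second claim.

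*Third equation.* Take the inner product of the stationarity equation with $B(b_\lambda-m)$:

$$\lambda\,\mathbb E[b_\lambda^\top B(b_\lambda-m)]+\mathbb E[\ell_y'(x^\top b_\lambda)\,x^\top B(b_\lambda-m)]=0.$$

The first term is $\lambda\operatorname{tr}(BS)+o(1)$ by (17) and (20). Substituting (17) in the second and using (21)–(23) and (25) gives

$$\mathbb E[\dot r\,x^\top BSx]-\mathbb E[r^2x^\top B\Gamma x]+o(1).$$

Thus $\|S\Lambda-\Gamma\Omega\|_*\to0$. Multiply on the right by $n\Gamma$, and use the second claim and $\|S\|\le C/n$. This proves (24).

Undoing the truncation changes $\mathbb E[rx]$, $\Lambda$ and $\Omega$ by $o(1)$ in Euclidean or operator norm, by (H1). So (24) also holds under the original law.

### C.5. Comparison with an exact solution

Let $\xi=-r\Gamma x$ and $S_1=n\mathbb E\xi\xi^\top$. Put $\tilde\xi=S^{1/2}S_1^{-1/2}\xi$. The triple $\tilde\theta=(m,S,\tilde\xi)$ is feasible, and the Powers–Størmer inequality gives

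$$n\mathbb E\|\tilde\xi-\xi\|^2\le\|S^{1/2}-S_1^{1/2}\|_F^2\le\|S-S_1\|_*\to0.$$

In particular, $\mathbb E|\tilde v-v|\to0$.

Apply (16) to $\tilde\theta$ twice: with $\theta'=\theta_\lambda$ under a consistent coupling, and with $\theta'=\tilde\theta$ and $Q=S$. In both cases $\|\theta'\|\le C$, and the right side is $o(1)$. Indeed, (24) controls the first term and gives

$$\mathbb E\|rx+n\Lambda\tilde\xi\|^2=o(n),\qquad\operatorname{tr}(S-n\mathbb E\tilde\xi\tilde\xi^\top)=o(1).$$

Convexity of $\ell_y$ now yields

$$J_\lambda(\theta_\lambda)\ge J_\lambda(\tilde\theta)+\frac\lambda2\|\tilde\theta-\theta_\lambda\|^2-o(1).$$

Since $\theta_\lambda$ minimizes $J_\lambda$, we conclude that $\|\tilde\theta-\theta_\lambda\|\to0$.

For the truncated sample, the four quantities in (7) are stable, so they concentrate by Lemma C.1. When they are computed with $(m,S,\Gamma)$, their means vanish by (17), (20), (21) and (25). Replacing $(m,S,\Gamma)$ by the exact solution changes them by $o(1)$. This follows from (10) and $|\sqrt{\operatorname{tr}S}-\sqrt{\operatorname{tr}S_\lambda}|\le\|\tilde\theta-\theta_\lambda\|$. ∎

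## Appendix D. Proof of the phase transition

**Lemma D.1.** Assume (H1), (H2) and $n/p\to\delta\in(1,\infty)$. For each $\eta\in(0,1/2)$ there is $t>0$ such that the following hold with probability tending to one.

- **(a)** For every $b$, at most $\eta p$ rows have $|x_i^\top b|>\|b\|/t$.
- **(b)** For every unit $b$, at most $(1+\eta)p$ rows have $|x_i^\top b|\le t$.
- **(c)** If $\|w\|=1$, $X^\top w=0$ and $|J|\le(1-\eta)p$, then $\|w_{J^c}\|_1>t\sqrt p$.

Part (a) needs only (H1).

*Proof.* (a) By symmetrization and contraction, $\sup_{\|b\|\le t}\sum_i\min(|x_i^\top b|,1)$ has expectation at most $Ctn$. By bounded differences, its fluctuations are $o_P(n)$. Take $t$ small.

(b) Let $t_0$ be given by (a) for $\eta/2$. Take a $tt_0$-net of the sphere with at most $(3/(tt_0))^p$ points. If (b) fails while (a) holds, some net point $b_0$ has $|x_i^\top b_0|\le2t$ for at least $(1+\eta/2)p$ rows. This has probability at most

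$$\big(3/(tt_0)\big)^p\,2^n\,(4Lt)^{(1+\eta/2)p},$$

which tends to zero for small $t$.

(c) We use random rounding, as in Livshyts (2021). By (H1), $\|X\|_F^2\le Cnp$ with probability tending to one. On this event, suppose that $w$ violates (c), with $|J|=\lfloor(1-\eta)p\rfloor$ and $t\le1/2$.

Round the coordinates of $w$ independently and without bias to adjacent points of $(t/\sqrt n)\mathbb Z$. By Markov's inequality, some outcome $\hat w$ satisfies

$$\tfrac12\le\|\hat w\|\le2,\qquad\|\hat w_{J^c}\|_1\le3t\sqrt p,\qquad\|X^\top\hat w\|\le Ct\sqrt p.$$

There are at most $2^n$ choices of $J$, $C^n$ choices of $\hat w_{J^c}$, and $(C/t)^{|J|}$ choices of $\hat w_J$.

Bobkov and Chistyakov (2015) show that independent vectors $V_i\in\mathbb R^p$ satisfy $M(\sum V_i)^{-2/p}\ge e^{-1}\sum M(V_i)^{-2/p}$, where $M$ is the supremum of the density. For fixed $\hat w$, the density of $X^\top\hat w$ is therefore at most $(2\sqrt eL)^p$. The last inequality in the display then has probability at most $(Ct)^p$. The union bound is $(Ct^\eta)^p$, which tends to zero for small $t$. ∎

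### Proof of Theorem 2.2

Both assertions depend on the loss only through $K_y$. We may therefore work with

$$\ell_y(u)=\mathbf 1\{1\notin K_y\}\log(1+e^u)+\mathbf 1\{-1\notin K_y\}\log(1+e^{-u}).$$

This loss has the same cones and satisfies Assumption 2.3. Also $|\ell_y'|\le1$ and $\ell_y\ge\operatorname{dist}(\cdot,K_y)$.

*Part 1.* Since $J_\lambda(\theta_\lambda)\le2\log2$, Lemma 3.2 and Theorem 3.5 give $\|b_\lambda\|\le C$ with probability tending to one. The constant $C$ does not depend on $\lambda$.

Put $r_i=\ell_{y_i}'(x_i^\top b_\lambda)$. For a unit vector $b$, write $u=Xb$ and $\Delta=\sum_i\operatorname{dist}(u_i,K_{y_i})$. Stationarity gives $\sum_ir_iu_i\ge-C\lambda n$. If $u_i\in K_{y_i}$, then $r_iu_i\le0$. Otherwise $|u_i|=\operatorname{dist}(u_i,K_{y_i})$. Hence

$$\sum_{i:\,u_i\in K_{y_i}}|r_iu_i|\le\Delta+C\lambda n.$$

Choose $\eta$ small, with $1+3\eta<\delta$. By Lemma D.1(a) and (b), at least $\eta p$ rows have both $|u_i|>t$ and $|x_i^\top b_\lambda|\le C/t$. Each such row either contributes at least $t$ to $\Delta$, or has a monotone loss and contributes at least $ct$ to the left side.

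Thus $cn\le2\Delta+C\lambda n$ for every unit $b$, with constants independent of $\lambda$. Fixing $\lambda$ small proves (5), and hence existence.

*Part 2.* Choose $\delta<\delta'<\liminf_p\delta_\infty$ and enlarge the sample to size $n'=\lfloor\delta'p\rfloor$. Let $\theta_\lambda$ and $b_\lambda$ refer to this size. There is an escape direction $\theta'$, and (11) gives

$$\mathbb E|rv'|=\lambda\langle\theta_\lambda,\theta'\rangle\le\lambda\|\theta_\lambda\|.$$

By Lemma 3.3, $|v'|\ge c$ with probability at least $c$, and the loss is monotone on that event. If $\|\theta_\lambda\|\le T$, then (10) bounds the left side below by some $c(T)>0$. So for each $T\ge1$ we can fix $\lambda$ such that $\rho:=\|\theta_\lambda\|\ge T$ for all large $p$. Theorem 3.5 gives $\|b_\lambda\|-\rho\to0$ in probability.

Let $d_i=\operatorname{dist}(x_i^\top b_\lambda,K_{y_i})$. Comparison with $b=0$ gives $\mathbb Ed_i\le C$. Let $b_{-i}$ be the minimizer without observation $i$. Adding the optimality inequalities for $b_\lambda$ and $b_{-i}$ gives

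$$d_i\le\ell_{y_i}(x_i^\top b_\lambda)\le\ell_{y_i}(x_i^\top b_{-i})\le C+|x_i^\top b_{-i}|.$$

For fixed $\lambda$ both minimizers are bounded, and they differ by at most $\|x_i\|/(\lambda n')$. So (H1) gives $\mathbb Ed_i^4\le C\rho^4$ for large $p$. By interpolation, $\mathbb Ed_i^2\le C\rho^{4/3}$, with $C$ independent of $T$.

Set $u_i=x_i^\top b_\lambda/\|b_\lambda\|$. By Markov's inequality, with probability at least $1-CT^{-1/3}-o(1)$,

$$\sum_{i\le n'}\operatorname{dist}^2(u_i,K_{y_i})\le CpT^{-1/3}.\tag{27}$$

Choose $\eta$ small, with $(1+\eta)\delta/\delta'<1-\eta$, and take $t$ from Lemma D.1 for both sample sizes. The set $\{i\le n':|u_i|\le t\}$ has at most $(1+\eta)p$ elements with probability tending to one. Given its size, it is a uniformly random subset, by exchangeability. Its intersection $J$ with the original sample therefore has $|J|\le(1-\eta)p$ with probability tending to one.

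Suppose that the original sample is not separated, so that the range of $X$ meets the pointed cone $K=\prod_{i\le n}K_{y_i}$ only at zero. Then the polar cone of $K$ contains a unit vector $w$ with $X^\top w=0$. To find it, separate a compact convex base of $K$ from the range of $X$. If $K=\{0\}$, use $n>p$ instead.

We have $\sum_iw_iu_i=0$ and $(w_iu_i)_+\le|w_i|\operatorname{dist}(u_i,K_{y_i})$. By (27),

$$t\|w_{J^c}\|_1\le\sum_{i\le n}|w_iu_i|=2\sum_{i\le n}(w_iu_i)_+\le C\sqrt p\,T^{-1/6}.$$

For large $T$ this contradicts Lemma D.1(c). Thus $\limsup_p\mathbb P(\hat b\text{ exists})\le CT^{-1/3}$, and we let $T\to\infty$. ∎

### Proof of Theorem 2.5

Return to the given loss. By (5) and Assumption 2.3, $\|b_\lambda\|\le\|\hat b\|\le C$ with probability tending to one. Lemma D.1(a) and (b) show that the Hessian of $n^{-1}\sum_i\ell_{y_i}(x_i^\top b)$ is at least $cI$ throughout this ball. Hence $\|b_\lambda-\hat b\|\le C\lambda$.

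Let $\theta_0$ be the triple given by Theorem 2.4. Lemma 3.2 bounds $\|\theta_0\|$ and $\|\theta_\lambda\|$ uniformly. Since $\theta_0$ minimizes $J_0$, we have $J_\lambda(\theta_0)-J_\lambda(\theta_\lambda)\le C\lambda$.

By (12), (10) and the lower bound on $\ell_y''$, it follows that $v_0-v_\lambda\to0$ in probability as $\lambda\downarrow0$, uniformly in large $p$. Lemma 3.3 gives $\|\theta_0-\theta_\lambda\|\to0$ with the same uniformity.

Apply Theorem 3.5 and let $\lambda\downarrow0$. For the last quantity in (7), use Lemma D.1(a) to compare $X\hat b$ with $Xb_\lambda$. ∎
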